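# The Singularity Degree of Doubly Nonnegative, Completely Positive and Copositive Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the singularity degree of a feasible linear system in a symmetric matrix of order $n$ depends on the cone. Hu, Sotirov and Wolkowicz suggested that passing from a semidefinite program, **SDP**, to the doubly nonnegative, **DNN**, program raises it by at most one. We show that it can rise from $0$ to $n-1$.

Our main results concern the completely positive, **CP**, cone, which **DNN** relaxes, and its dual, the copositive cone. The worst-case singularity degree is $(\frac12+o(1))n^2$ for the first and $(\frac14+o(1))n^2$ for the second. For these two cones this settles asymptotically a question of Nishijima. The **CP** examples have strictly feasible **SDP** and **DNN** relaxations. We also show that the worst-case Hölder error bound exponent for **CP** is $2^{-(1/2+o(1))n^2}$. For circulant data, symmetry reduction turns **SDP** and **DNN** into linear programs, while the worst-case **CP** singularity degree is still $\Theta(n)$.

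## 1 Introduction

Facial reduction, **FR**, restores strict feasibility of a conic program by moving to smaller faces of the cone [1, 3]. The least number of steps needed is the *singularity degree*. For **SDP** of order $n\ge2$ it is at most $n-1$, this bound is attained, and degree $d$ gives an error bound with exponent $2^{-d}$ [16]. Linear lower bounds are also known for matrix completion [17] and for relaxations of binary programs [7, 8].

Hu, Sotirov and Wolkowicz [9] combine **FR** with symmetry reduction, **SR**. They prove that **SR** preserves the singularity degree of an **SDP**, and they solve very large **DNN** relaxations of assignment and partitioning problems. At the end of [9, Section 3.4] they turn to other cones. They ask how the **SDP** and **DNN** degrees are related, and suggest that the second exceeds the first by at most one. They also recall that the **DNN** degree is at most $n$ [12, Corollary 20].

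These **DNN** programs relax exact **CP** formulations [2, 15]. It is therefore natural to ask whether a linear bound survives when the relaxation is replaced by the exact cone. Counting dimensions gives only $n(n+1)/2$. Nishijima [14] showed that the general bounds based on chains of faces and on distance to polyhedrality are essentially no better for the **CP** and copositive cones. He noted that these bounds are far from tight for **DNN**, and left their tightness for other cones open. We know of no earlier superlinear lower bound for either cone.

Our results on the worst-case singularity degree are as follows.

| Systems of order $n$ | Lower bound | Upper bound |
|---|---|---|
| **DNN**, with strictly feasible **SDP** | $n-1$ | $n$, from [12] |
| **CP**, with strictly feasible **SDP** and **DNN** | $n^2/2-O(n^{5/3})$ | $n(n+1)/2$ |
| copositive | $n^2/4-O(n^{5/3})$ | $n(n+1)/4+1$ |
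| **CP**, circulant data | $\lfloor n/48\rfloor-1$ | $\lfloor n/2\rfloor+1$ |

Thus the dimension bound is asymptotically exact for **CP**, and too large by a factor of two for its dual. We also extend Sturm's error bound to **CP**, and show that our examples have essentially the worst possible exponent.

All our examples are constructed for this purpose. They do not arise from the particular combinatorial problems treated in [9].

### 1.1 Outline

Section 2 gives the background and a criterion for lower bounds. Section 3 answers the question from [9]. Section 4 treats **CP** programs and their error bounds, Section 5 treats copositive programs, and Section 6 treats circulant data. We conclude in Section 7.

## 2 Background

### 2.1 Cones

Let $\mathbb S^n$ be the symmetric matrices of order $n$, with the trace inner product. Let $\mathbb S^n_+$ and $\mathbb N^n$ be the positive semidefinite and the entrywise nonnegative ones. We use the cones
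$$
\mathrm{DNN}^n=\mathbb S^n_+\cap\mathbb N^n,\qquad
\mathrm{CP}^n=\Big\{\sum_i x_ix_i^T \;\Big|\; x_i\ge0\Big\},\qquad
\mathrm{COP}^n=\{M\mid x^TMx\ge0\ \ \forall x\ge0\}.
$$
Their duals are $\mathbb S^n_++\mathbb N^n$, $\mathrm{COP}^n$ and $\mathrm{CP}^n$, respectively.

We identify a quadratic form $q$ with its symmetric matrix, so that $\langle q,xx^T\rangle=q(x)$. We write $[r]=\{1,\dots,r\}$, $e_i$ for a unit vector, and $|x|$ for the sum of the entries of $x\geq 0$.

### 2.2 Facial reduction and singularity degree

For a closed convex cone $K\subseteq\mathbb S^n$, consider the system
$$
\mathcal A(X)=b,\qquad X\in K. \tag{2.1}
$$
We always assume that its feasible set $\mathcal F$ is nonempty. Let $F_{\min}$ be the smallest face of $K$ containing $\mathcal F$. Then $\mathcal F$ meets the relative interior of $F_{\min}$.

An **FR** sequence starts at $F_0=K$ and sets
$$
F_t=F_{t-1}\cap W_t^\perp,\qquad W_t=\mathcal A^*(y_t)\in F_{t-1}^*\setminus F_{t-1}^\perp,\qquad b^Ty_t=0 .
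$$
We call $W_t$ an *exposing vector*. Some sequence reaches $F_{\min}$ [1]. The *singularity degree* is the length of a shortest one.

The $W_t$ are linearly independent, since $W_t$ does not vanish on $F_{t-1}$ while all earlier ones do. Hence the singularity degree is at most $\operatorname{rank}\mathcal A\le n(n+1)/2$.

### 2.3 A criterion for lower bounds

The following lemma abstracts the mechanism in Sturm's example [16].

**Lemma 2.1.** *Let the equations in (2.1) consist of some that define an affine space $\mathcal L$, together with affine equations $f_1(X)=\dots=f_T(X)=0$. Suppose that for each $t\in[T]$ and all small $\epsilon>0$ there is $X_t(\epsilon)\in K\cap\mathcal L$ such that:*

1. *$f_s(X_t(\epsilon))=0$ for $s<t$, and $f_t(X_t(\epsilon))>0$;*
2. *$f_{t+1}(X_t(\epsilon))/f_t(X_t(\epsilon))\to-\infty$ as $\epsilon\to0$, for $t<T$;*
3. *$X_T(\epsilon)\notin F_{\min}$.*

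*Then the singularity degree is at least $T$.*

*Proof.* Take any **FR** sequence. We show by induction that $F_k$ contains all $X_t(\epsilon)$ with $t>k$. This is clear for $k=0$.

Since $b^Ty_{k+1}=0$, we have $\langle W_{k+1},X\rangle=y_{k+1}^T(\mathcal A(X)-b)$. On $\mathcal L$ this is a combination $\sum_sc_sf_s$, and it is nonnegative on $F_k\cap\mathcal L$.

Suppose that the largest index $u$ with $c_u\ne0$ exceeds $k+1$. Evaluating at $X_u(\epsilon)\in F_k$ gives $c_u>0$. At $X_{u-1}(\epsilon)\in F_k$ the combination equals $c_{u-1}f_{u-1}+c_uf_u$, which is negative for small $\epsilon$. This is a contradiction.

So $c_s=0$ for $s>k+1$. Therefore $W_{k+1}$ vanishes at every $X_t(\epsilon)$ with $t>k+1$, which completes the induction. By item 3, $F_k\ne F_{\min}$ for $k<T$. ∎

## 3 Doubly nonnegative programs

**Theorem 3.1.** *Let $n\ge3$. The system*
$$
X_{nn}=1,\qquad X_{11}+4X_{12}=0,\qquad X_{tt}-X_{t-1,n}=0\quad(t=2,\dots,n-1)
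$$
*has singularity degree $0$ over $\mathbb S^n_+$ and $n-1$ over $\mathrm{DNN}^n$.*

*Proof.* Define a symmetric $\hat X$ by $\hat X_{nn}=1$, $\hat X_{tt}=\hat X_{tn}=\frac14$ for $t<n$, $\hat X_{12}=-\frac1{16}$, and all other entries $\frac1{16}$. It satisfies the equations. The Schur complement of $\hat X_{nn}$ is $\frac3{16}I-\frac18(e_1e_2^T+e_2e_1^T)\succ0$. So the **SDP** is strictly feasible.

Let $f_1,\dots,f_{n-1}$ be the left-hand sides of the homogeneous equations. Over $\mathrm{DNN}^n$, $f_1$ exposes the face on which row $1$ vanishes. Then $f_2$ exposes the face on which row $2$ also vanishes, and so on. After $n-1$ steps we reach the ray through the only feasible point, $e_ne_n^T$.

For the lower bound, apply Lemma 2.1 with $X_t(\epsilon)=(e_n+\epsilon e_t)(e_n+\epsilon e_t)^T$. At this point the earlier equations hold, $f_t=\epsilon^2$, and $f_{t+1}=-\epsilon$. ∎

Hence no function of the **SDP** degree alone bounds the **DNN** degree.

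## 4 Completely positive programs

To approach the dimension bound, almost every **FR** step must lower the dimension of the face by only one. We first construct a face generated by about $n^2/2$ two-dimensional cones of vectors. We then give equations that force **FR** to treat these cones one at a time.

### 4.1 A face generated by many two-dimensional cones

Let $n$ be large, and set
$$
r=\lfloor n^{1/3}\rfloor\ge2,\qquad g=\Big\lfloor\frac{n-3r^2}{r(r+1)}\Big\rfloor\ge1 .
$$
We take $r$ *parts*, each consisting of $g$ *groups*. The coordinates of a vector $z\in\mathbb R^n$ are:

- a block $x_u\in\mathbb R^{r+1}$ for every group $u$;
- a pair $(\alpha_{pa},\beta_{pa})$ for every part $p$ and $a\in[r]$;
- a pair $(\mu_{pp'},\nu_{pp'})$ for every unordered pair of distinct parts;
- the remaining, unused, coordinates.

Consider the following conditions on $z\ge0$.

(i) In each part, at most one block $x_u$ is nonzero.

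(ii) For each $p$, at most one pair $(\alpha_{pa},\beta_{pa})$ is nonzero.

(iii) At most one pair $(\mu_{pp'},\nu_{pp'})$ is nonzero.

(iv) The unused coordinates vanish, and for each $p$,
$$
\sum_{u\in p}x_u=\sum_{a}\big(\alpha_{pa}(e_1+\dots+e_a)+\beta_{pa}e_{a+1}\big),\qquad
\sum_a(\alpha_{pa},\beta_{pa})=\sum_{p'\ne p}(\mu_{pp'},\nu_{pp'}).
$$

Conditions (i)–(iii) say that certain products of two coordinates vanish. Condition (iv) consists of homogeneous linear equations. Let $q_0$ be the sum of these products and of the squared residuals of these equations. Then $q_0$ is copositive, and its zeros in $\mathbb R^n_+$ are exactly the solutions of (i)–(iv).

An *index* is a quadruple $t=(u,v,a,b)$, where $u,v$ are groups in parts $p<p'$ and $a,b\in[r]$. For $\alpha,\beta\ge0$, let $z_t(\alpha,\beta)$ be the vector with
$$
x_u=\alpha(e_1+\dots+e_a)+\beta e_{a+1},\qquad x_v=\alpha(e_1+\dots+e_b)+\beta e_{b+1},
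$$
$$
(\alpha_{pa},\beta_{pa})=(\alpha_{p'b},\beta_{p'b})=(\mu_{pp'},\nu_{pp'})=(\alpha,\beta),
$$
and all other coordinates zero.

**Lemma 4.1.** *The zeros of $q_0$ in $\mathbb R^n_+$ are the vectors $z_t(\alpha,\beta)$. The number of indices is $T=n^2/2-O(n^{5/3})$.*

*Proof.* These vectors satisfy (i)–(iv). Conversely, let $z\ne0$ satisfy (i)–(iv). By (iii) and (iv), exactly one pair $(\mu_{pp'},\nu_{pp'})$ is nonzero, and all parts other than $p,p'$ vanish. In the parts $p$ and $p'$, conditions (ii) and (i) select $a,b$ and $u,v$.

Finally, $T=\binom r2g^2r^2=\frac12(1-\frac1r)(gr^2)^2$ and $gr^2=n-O(n^{2/3})$. ∎

### 4.2 A chain of equations

List the pairs $(u,v)$ in any order, and for each of them list the pairs $(a,b)$ lexicographically. We identify each index with its position in $[T]$.

Define the linear forms
$$
d_{u,c}=x_{u,c}-x_{u,c+1}\quad(c\in[r]),\qquad d_{u,r+1}=x_{u,r+1}.
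$$
For $a\in[r]$ and $b\in[r+1]$, assign the product $d_{u,a}d_{v,b}$ to the position $(u,v,a,1)+b-1$. Thus a product with $b=r+1$ goes to the position following $(u,v,a,r)$. For $s\in[T]$, let $q_s$ be the sum of the products assigned to position $s$.

Let $t=(u,v,a,b)$ and $\tau=\alpha-\beta$. At $z_t(\alpha,\beta)$ we have
$$
d_{u,a}=d_{v,b}=\tau,\qquad d_{u,a+1}=d_{v,b+1}=\beta,
$$
and every other form $d_{u',c}$ vanishes. Put $\chi_t=1$ if $a<r$, and $\chi_t=0$ if $a=r$. It follows that
$$
q_s(z_t(\alpha,\beta))=
\begin{cases}
\tau^2, & s=t,\\
\tau\beta, & s=t+1,\\
\chi_t\,\tau\beta, & s=t+r,\\
\chi_t\,\beta^2, & s=t+r+1,\\
0, & \text{otherwise.}
\end{cases} \tag{4.1}
$$

Our system is
$$
\operatorname{trace}X=1,\qquad \langle q_s,X\rangle=0\quad(s=0,1,\dots,T),\qquad X\in\mathrm{CP}^n. \tag{4.2}
$$
We also use the form $\Delta=\sum_{p<p'}(\mu_{pp'}-\nu_{pp'})^2$. It satisfies $\Delta(z_t(\alpha,\beta))=(\alpha-\beta)^2$.

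**Proposition 4.2.** *The system (4.2) is feasible, $\Delta$ vanishes on its feasible set, and its singularity degree is at least $T$.*

*Proof.* By (4.1), a positive multiple of $z_T(1,1)z_T(1,1)^T$ is feasible.

Let $X$ be feasible. By Lemma 4.1, $X$ is a sum of terms $zz^T$ with $z=z_t(\alpha,\beta)$. Suppose that some term has $\alpha\ne\beta$, and take the smallest index $t$ of such a term. By (4.1):

- terms of larger index contribute zero to $\langle q_t,X\rangle$;
- terms of smaller index have $\tau=0$, so they contribute nonnegative amounts;
- terms of index $t$ contribute a positive total.

This contradicts $\langle q_t,X\rangle=0$. Hence $\langle\Delta,X\rangle=0$. As $\Delta$ is copositive, it vanishes on $F_{\min}$.

Now apply Lemma 2.1 with $f_s=\langle q_s,\cdot\rangle$ for $s\in[T]$. Let $X_t(\epsilon)$ be $zz^T/\|z\|^2$ for $z=z_t(1-\epsilon,1)$. By (4.1), $q_s(z)=0$ for $s<t$, $q_t(z)=\epsilon^2$, and $q_{t+1}(z)=-\epsilon$. This gives items 1 and 2. Item 3 follows from $\Delta(z)=\epsilon^2>0$. ∎

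### 4.3 Strictly feasible relaxations

Five more coordinates make the degeneracy invisible to both relaxations.

**Theorem 4.3.** *For all large $n$ there is a feasible system of order $n$ with rational data such that:*

1. *it has a solution that is positive definite and entrywise positive, so its singularity degree over $\mathbb S^n_+$ and over $\mathrm{DNN}^n$ is $0$;*
2. *its singularity degree over $\mathrm{CP}^n$ is at least $n^2/2-O(n^{5/3})$.*

*In particular, the worst-case singularity degree over $\mathrm{CP}^n$ is $(\frac12+o(1))n^2$.*

*Proof.* The Horn matrix lies in $\mathrm{COP}^5$ but not in the closed cone $\mathbb S^5_++\mathbb N^5$ [4]. Adding a small rational multiple of $I$ gives a strictly copositive $H\notin\mathbb S^5_++\mathbb N^5$.

The function $\langle H,\cdot\rangle$ takes both signs on $\mathrm{DNN}^5$, and hence on its interior. So there is a rational $Y$ in the interior with $\langle H,Y\rangle=0$. Let $J$ denote an all-ones matrix. For small rational $\eta>0$, the matrix
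$$
\hat X=\begin{bmatrix}I+J&\eta J\\ \eta J&Y\end{bmatrix}\in\mathbb S^n
$$
is positive definite and entrywise positive.

Let $X'$ and $X''$ be the diagonal blocks of $X$, of orders $n-5$ and $5$. Write the equations (4.2), in order $n-5$, as $\langle A_i,X'\rangle=b_i$. Take the system
$$
\langle H,X''\rangle=0,\qquad \langle A_i,X'\rangle+\gamma_iX_{nn}=b_i\quad\forall i,
$$
where the rational numbers $\gamma_i$ are chosen so that $\hat X$ is a solution. This proves item 1.

Over $\mathrm{CP}^n$, the first equation forces the last five rows to vanish. So the feasible set is that of (4.2), padded with zeros. The padded matrices $X_t(\epsilon)$ still satisfy Lemma 2.1, which proves item 2. The matching upper bound is in Section 2.2. ∎

### 4.4 Error bounds

We say that (2.1) has an *error bound with exponent $\gamma$* if, for every bounded $B\subseteq K$, there is $\kappa$ with
$$
\operatorname{dist}(X,\mathcal F)\le\kappa\|\mathcal A(X)-b\|^{\gamma}\qquad\forall X\in B.
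$$
The cone $\mathrm{CP}^n$ is not facially exposed for $n\ge5$ [18], so the theory of amenable cones [11] does not apply. Sturm's exponent is nevertheless valid. We need a known type of quadratic growth estimate, see [13], and include a proof.

**Lemma 4.4.** *Let a quadratic form $q$ be nonnegative on a polyhedral cone $P$. Then $Z=\{x\in P\mid q(x)=0\}$ is a finite union of polyhedral cones, and there is $\kappa$ with $\operatorname{dist}(x,Z)^2\le\kappa\,q(x)$ for all $x\in P$.*

*Proof.* Since $P$ is a linear image of an orthant, we may assume that $P$ is an orthant. By scaling, we may assume that $q(x)=x^TMx$ with $M\preceq I$.

Let $\rho=\rho(x)$ be the componentwise minimum of $x$ and $Mx$. Then $x-\rho\ge0$ and $\rho^TMx\ge\|\rho\|^2$. Therefore
$$
0\le q(x-\rho)=q(x)-2\rho^TMx+\rho^TM\rho\le q(x)-\|\rho\|^2 .
$$
Also, $\rho=0$ implies $q(x)=0$. So $Z$ is the zero set of $\rho$.

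The orthant is a finite union of polyhedral cones on each of which $\rho$ is linear. This proves the first claim. On each of these cones, Hoffman's bound [6] gives $\operatorname{dist}(x,Z)=O(\|\rho(x)\|)$, which proves the second. ∎

**Theorem 4.5.** *A feasible system over $\mathrm{CP}^n$ with singularity degree $d$ has an error bound with exponent $2^{-d}$.*

*Proof.* Take an **FR** sequence of length $d$ that reaches $F_{\min}$. Put
$$
Z_0=\mathbb R^n_+,\qquad Z_t=\{x\in Z_{t-1}\mid x^TW_tx=0\}.
$$
By induction and Lemma 4.4, $Z_t$ is a finite union of polyhedral cones, and $F_t$ consists of the sums of matrices $xx^T$ with $x\in Z_t$.

Let $X\in B$ and $\epsilon=\|\mathcal A(X)-b\|$. Starting from $X_0=X$, we construct $X_t\in F_t$ with
$$
\operatorname{trace}X_t\le\operatorname{trace}X,\qquad \|X_t-X\|=O(\epsilon^{2^{-t}}).
$$
Write $X_{t-1}=\sum_ix_ix_i^T$ with $x_i\in Z_{t-1}$. Let $z_i$ be a nearest point to $x_i$ in $Z_t$, and set $X_t=\sum_iz_iz_i^T$. As $Z_t$ is a cone, $\|z_i\|\le\|x_i\|$. By Lemma 4.4 and the Cauchy–Schwarz inequality,
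$$
\|X_t-X_{t-1}\|\le2\sum_i\|x_i\|\,\|x_i-z_i\|=O\big(\langle W_t,X_{t-1}\rangle^{1/2}\big).
$$
Moreover,
$$
\langle W_t,X_{t-1}\rangle=y_t^T(\mathcal A(X)-b)+\langle W_t,X_{t-1}-X\rangle=O(\epsilon^{2^{-(t-1)}}).
$$
This completes the induction.

The residual of $X_d$ is $O(\epsilon^{2^{-d}})$. So there is $E\in\operatorname{span}F_d$ with $\mathcal A(X_d+E)=b$ and $\|E\|=O(\epsilon^{2^{-d}})$. Fix a feasible $\bar X$ that is the centre of a relative ball of radius $\delta>0$ in $F_d$. Put $\theta=\|E\|/(\|E\|+\delta)$. Then $(1-\theta)(X_d+E)+\theta\bar X$ is feasible, and it lies within $O(\epsilon^{2^{-d}})$ of $X$. ∎

**Theorem 4.6.** *Every feasible system over $\mathrm{CP}^n$ has an error bound with exponent $2^{-n(n+1)/2}$. For the systems in Theorem 4.3, every valid exponent is at most $2^{-n^2/2+O(n^{5/3})}$.*

*Proof.* The first claim follows from Theorem 4.5. For the second, it suffices to treat (4.2) and pad with zeros.

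Put $\lambda=2-1/r$ and $\theta_t=\lambda^{T-t}$. Note that $\lambda^r\ge(3/2)^r>r$. For small $\epsilon>0$, define the weights
$$
w_t=\epsilon^{\theta_{t+1}/r}\quad(t<T),\qquad w_T=1 .
$$
We shall choose $\delta_t\in(0,1)$ and set
$$
X=\sum_tw_t\,z_t(1-\delta_t,1)\,z_t(1-\delta_t,1)^T.
$$
Write $\eta_t=w_t\delta_t^2$ and $\zeta_t=w_t\delta_t=\sqrt{w_t\eta_t}$. By (4.1), omitting terms with an index below $1$,
$$
\langle q_s,X\rangle=\eta_s-\zeta_{s-1}-\chi_{s-r}\zeta_{s-r}+\chi_{s-r-1}w_{s-r-1}. \tag{4.3}
$$
Set $\eta_1=\epsilon^{\theta_1}$. For $s=2,\dots,T$ in turn, define $\eta_s$ by making (4.3) zero.

We claim that $\eta_s\sim\epsilon^{\theta_s}$ as $\epsilon\to0$. If this holds for all $t<s$, then $\zeta_t\sim\epsilon^{\theta_{t+1}}$ for $t<s$, because $\theta_t+\theta_{t+1}/r=2\theta_{t+1}$. Hence
$$
\zeta_{s-1}\sim\epsilon^{\theta_s},\qquad \zeta_{s-r}=o(\epsilon^{\theta_s}),\qquad w_{s-r-1}=\epsilon^{\theta_s\lambda^r/r}=o(\epsilon^{\theta_s}).
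$$
This proves the claim. In particular $\eta_t>0$ and $\delta_t=\sqrt{\eta_t/w_t}\to0$, so the choice is legitimate.

The trace of $X$ tends to a positive constant. After scaling $X$ to trace one, the only nonzero residual is that of $q_1$, and it is $O(\epsilon^{\lambda^{T-1}})$. Before scaling, $\langle\Delta,X\rangle\ge\eta_T\sim\epsilon$. Since $\Delta$ vanishes on $\mathcal F$, the scaled matrix is at distance $\Omega(\epsilon)$ from $\mathcal F$.

Every valid exponent is therefore at most $\lambda^{-(T-1)}$. The result follows from $\log_2\lambda\ge1-1/r$ and Lemma 4.1. ∎

## 5 Copositive programs

### 5.1 An upper bound

We show that a shortest **FR** sequence over $\mathrm{COP}^n$ loses essentially two dimensions per step. We first describe a face through its zeros, in the spirit of [5, 10]. We then separate a polyhedral part from a strictly feasible part, as in [12].

**Lemma 5.1.** *Let $F$ be a face of $\mathrm{COP}^n$, and let $W\in F^*$. Then at least one of the following holds:*

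1. *$(F\cap W^\perp)^*\subseteq F^*+\mathbb RW$;*
2. *there is $x\ge0$ with $xx^T\notin F^\perp$ and $W-xx^T\in F^*$.*

*Proof.* Fix $M_0\in\operatorname{relint}F$. Consider the nonzero $z\ge0$ with $z^TM_0z=0$. Form a finite set $V$ by choosing one such $z$ for each support that occurs.

Let $\Omega$ consist of the $x\ge0$ with $|x|=1$ whose support contains the support of no $z\in V$. This set is compact, and $x^TM_0x>0$ on it. Define
$$
P=\{M\in\operatorname{span}F\mid Mz\ge0\ \ \forall z\in V\},\qquad C=\{M\mid x^TMx\ge0\ \ \forall x\in\Omega\}.
$$
Then $P$ is polyhedral and $M_0\in\operatorname{int}C$. By compactness of $\Omega$, the cone $C^*$ is generated by the matrices $xx^T$ with $x\in\Omega$.

We claim that $F=P\cap C$. Each $z\in V$ is a zero of every $M\in F$. It therefore minimizes the form $M$ on the orthant, and so $Mz\ge0$. Thus $F\subseteq P\cap C$.

Conversely, let $M\in P\cap C$ and $x\ge0$. If the support of $x$ contains that of some $z\in V$, write $x=x'+\theta z$, where $\theta>0$ and $x'\ge0$ has smaller support. Then
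$$
x^TMx=x'^TMx'+\theta(2x'+\theta z)^TMz\ge x'^TMx'.
$$
Repeating this step ends at $0$ or at a positive multiple of a point in $\Omega$. So $M\in\mathrm{COP}^n\cap\operatorname{span}F=F$, which proves the claim.

Since $P$ is polyhedral, $(P\cap W^\perp)^*=P^*+\mathbb RW$. If $P\cap W^\perp$ meets $\operatorname{int}C$, then
$$
(F\cap W^\perp)^*=P^*+\mathbb RW+C^*\subseteq F^*+\mathbb RW,
$$
and item 1 holds.

Otherwise, separation gives a nonzero $Y\in C^*$ with $-Y\in P^*+\mathbb RW$. That is, $\mu W=Y+Y'$ with $Y'\in P^*$. Evaluating at $M_0$ shows that $\mu>0$. Any rank-one generator occurring in $Y/\mu$ now gives item 2. ∎

**Theorem 5.2.** *Every feasible system over $\mathrm{COP}^n$ has singularity degree at most $n(n+1)/4+1$.*

*Proof.* Take a shortest **FR** sequence, of length $d\ge2$. We first note that
$$
W_{t+1}\notin F_{t-1}^*+\mathbb RW_t\qquad(1\le t<d). \tag{5.1}
$$
Indeed, if $W_{t+1}+\lambda W_t\in F_{t-1}^*$, then $W_{t+1}+(\lambda+1)W_t$ exposes $F_{t+1}$ in $F_{t-1}$. This would shorten the sequence.

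Define the subspace
$$
D_t=\{Y\mid \lambda W_t+Y\in F_{t-1}^*\text{ and }\lambda W_t-Y\in F_{t-1}^*\text{ for some }\lambda\ge0\}.
$$
We have $F_{t-1}^\perp\subseteq D_t\subseteq F_t^\perp$ and $W_t\in D_t\setminus F_{t-1}^\perp$. Put
$$
k_t=\dim D_t-\dim F_{t-1}^\perp\ge1,\qquad \ell_t=\dim F_t^\perp-\dim D_t\ge0 .
$$

We claim that $\ell_t+k_{t+1}\ge2$ for $1\le t\le d-2$. Suppose instead that $\ell_t=0$ and $k_{t+1}=1$. Apply Lemma 5.1 to $F_t$ and $W_{t+1}$. Item 1 would give $W_{t+2}\in F_t^*+\mathbb RW_{t+1}$, contrary to (5.1). So item 2 holds, and it provides $x\ge0$ with $xx^T\in D_{t+1}\setminus F_t^\perp$.

As $k_{t+1}=1$ and $\ell_t=0$, there is a number $c$ with
$$
W_{t+1}-c\,xx^T\in F_t^\perp=D_t .
$$
Both $W_{t+1}$ and $xx^T$ are positive on the relative interior of $F_t$, so $c>0$. Since $xx^T\in F_{t-1}^*$, we obtain
$$
W_{t+1}\in F_{t-1}^*+D_t\subseteq F_{t-1}^*+\mathbb RW_t .
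$$
This contradicts (5.1) and proves the claim.

Summing, we get
$$
\frac{n(n+1)}2\ge\dim F_d^\perp=\sum_{t=1}^d(k_t+\ell_t)\ge k_1+k_d+2(d-2)\ge2d-2 . \qquad∎
$$

### 5.2 A matching lower bound

We now fit about $n^2/4$ independent discs into an affine slice of $\mathrm{COP}^n$. Let $n$ be large, and set
$$
r=\lfloor n^{1/3}\rfloor,\qquad g=\Big\lfloor\frac{n-r(r-1)}{2r}\Big\rfloor .
$$
We use blocks $x_{pi}=(x_{pi1},x_{pi2})$ for $p\in[r]$ and $i\in[g]$. We also use coordinates $y_e$ for $e=(p,p',c)$ with $p<p'$ and $c\in\{1,2\}$. Any remaining coordinates do not occur in the forms below.

Let $S_e$ consist of all coordinates of the blocks $x_{pi}$, $i\in[g]$, together with the coordinates $x_{p'jc}$, $j\in[g]$. An index is now a tuple $t=(p,i,p',j,c)$ with $p<p'$. The number of indices is
$$
T=r(r-1)g^2=n^2/4-O(n^{5/3}),
$$
and we identify them with $[T]$ in any order.

For $\xi=(\xi_t)\in(\mathbb R^2)^T$, and with $|\cdot|$ read as the coordinate sum, define the quadratic forms
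$$
\phi_\xi(x)=\sum_p\Big(\sum_i\|x_{pi}\|^2+\sum_{i\ne i'}|x_{pi}|\,|x_{pi'}|\Big)-2\sum_{t=(p,i,p',j,c)}\langle\xi_t,x_{pi}\rangle\,x_{p'jc},
$$
$$
M_\xi(x,y)=\phi_\xi(x)+4n\Big((|x|-|y|)^2+\sum_ey_e\sum_{k\notin S_e}x_k\Big).
$$
The map $\xi\mapsto M_\xi$ is affine and injective.

**Lemma 5.3.** *If $\|\xi_t\|\le1$ for all $t$, then $M_\xi$ is copositive. Moreover, for every $t$ and every unit vector $u\in\mathbb R^2_+$ there is $z\ge0$ such that $M_\xi(z)=2(1-\langle\xi_t,u\rangle)$ for all $\xi$.*

*Proof.* For the first claim, the case $x=0$ is clear, so assume that $|x|=1$. The matrix of $\phi_\xi$ has entries in $[-1,1]$, so $\phi_\xi(x)\ge-1$. If $|y|\le\frac12$, then $M_\xi(x,y)\ge-1+n\ge0$.

Otherwise $y_e\ge1/(2n)$ for some $e=(p,p',c)$. Let $x'$ be the restriction of $x$ to $S_e$, and let $\mu=1-|x'|$. Then
$$
\phi_\xi(x)\ge\phi_\xi(x')-(1-|x'|^2)\ge\phi_\xi(x')-2\mu .
$$
The remaining terms of $M_\xi$ contribute at least $4ny_e\mu\ge2\mu$. Hence
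$$
M_\xi(x,y)\ge\phi_\xi(x')\ge\Big(\sum_i\|x_{pi}\|-\sum_jx_{p'jc}\Big)^2\ge0 .
$$

For the second claim, take $x_{pi}=u$, $x_{p'jc}=1$, $y_{(p,p',c)}=|u|+1$, and all other coordinates zero. ∎

**Theorem 5.4.** *For all large $n$ there is a feasible system over $\mathrm{COP}^n$ with rational data and singularity degree at least $n^2/4-O(n^{5/3})$. In particular, the worst-case singularity degree over $\mathrm{COP}^n$ is $(\frac14+o(1))n^2$.*

*Proof.* Let $\mathcal L=\{M_\xi\mid\xi\in(\mathbb R^2)^T\}$, $u=(\frac35,\frac45)$ and $v=(-\frac45,\frac35)$. On $\mathcal L$ define
$$
h_t=1-\langle\xi_t,u\rangle,\qquad m_t=\langle\xi_t,v\rangle,\qquad m_0=0 .
$$
Our system is $M\in\mathrm{COP}^n\cap\mathcal L$ together with the equations $f_t:=h_t-m_{t-1}=0$ for $t\in[T]$.

If $M_\xi$ is copositive, then Lemma 5.3 gives $\langle\xi_t,u'\rangle\le1$ for every unit $u'\in\mathbb R^2_+$. As $u$ is an interior point of this arc, $h_t=0$ implies $m_t=0$. By induction, a feasible point has $\xi_t=u$ for all $t$. This point is feasible by Lemma 5.3.

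Let $X_t(\epsilon)=M_\xi$ with $\xi_t=u\cos\epsilon+v\sin\epsilon$ and $\xi_s=u$ for $s\ne t$. This matrix is copositive. At it, $f_s=0$ for $s<t$, $f_t=1-\cos\epsilon$, and $f_{t+1}=-\sin\epsilon$.

Finally, let $z$ be the vector given by Lemma 5.3 for $T$ and $u$. It is a zero of the feasible point, and hence of every matrix in $F_{\min}$. It is not a zero of $X_T(\epsilon)$. So Lemma 2.1 gives the lower bound $T$. Theorem 5.2 gives the upper bound. ∎

## 6 Symmetry reduced programs

Suppose that all data matrices are symmetric circulants. We denote the space of these matrices by $\mathcal C$. In this case **SR** removes the nonlinearity from both relaxations.

**Proposition 6.1.** *A feasible system with data matrices in $\mathcal C$ has singularity degree at most $1$ over $\mathbb S^n_+$ and over $\mathrm{DNN}^n$.*

*Proof.* This is the averaging argument of [9]. Let $K$ be either cone, and let $\mathcal R(X)$ be the average of $X$ over simultaneous cyclic shifts of rows and columns.

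The cone $K\cap\mathcal C$ is polyhedral, since both entries and eigenvalues are linear on $\mathcal C$. By strict complementarity in linear programming, some $W=\mathcal A^*(y)$ with $b^Ty=0$ exposes the minimal face of the reduced system in $K\cap\mathcal C$. That face is contained in $F_{\min}$.

For $X\in K$ we have $\langle W,X\rangle=\langle W,\mathcal R(X)\rangle\ge0$. If equality holds, then $\mathcal R(X)\in F_{\min}$. Since $X$ is one of the matrices averaged, $X\in F_{\min}$. So $W$ exposes $F_{\min}$. ∎

The **CP** degree, in contrast, can remain proportional to the number of variables left after **SR**.

**Theorem 6.2.** *For $n\ge96$, the worst-case singularity degree over $\mathrm{CP}^n$ of a feasible system with data matrices in $\mathcal C$ lies between $\lfloor n/48\rfloor-1$ and $\lfloor n/2\rfloor+1$.*

*Proof.* The upper bound is $\dim\mathcal C$. For the lower bound, index the coordinates by $\mathbb Z_n$, and use the circulant forms $\rho_\delta(x)=\sum_jx_jx_{j+\delta}$. These are invariant under translation and reflection of the indices. Put
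$$
T=\lfloor n/48\rfloor-1,\qquad D_t=\lceil n/3\rceil+8t,\qquad S_t=\{0,1,D_t,D_t+3\}\quad(t\in[T]).
$$
Call the differences $\pm1,\pm3$ *short*. With $C=\{-1,0,2,3\}$, call the differences in the sets $\pm(D_t+C)$ *long*. Long differences have cyclic length in $(n/3,n/2-4]$. Any two of these $2T$ sets are at distance at least $4$.

*Supports.* Impose $\langle\rho_\delta,X\rangle=0$ for every nonzero $\delta$ that is neither short nor long. Then each $x_i$ in a decomposition $X=\sum_ix_ix_i^T$ is supported on a clique of the graph with short and long edges. We claim that every clique lies in a translate of some $\pm S_t$.

A triangle cannot have two short edges, since its third difference would be even and at most $6$. It cannot have three long edges, since each has length greater than $n/3$. So a clique without long edges has at most two vertices, and the claim holds for it.

A clique with a long edge splits into sets $U$ and $V$ of size at most two, with short edges inside them and long edges between them. Changing one endpoint changes a long difference by at most $3$. So, after possibly exchanging $U$ and $V$, we have $V-U\subseteq D_t+C$ for one $t$.

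If $U$ and $V$ are singletons, the claim holds because every difference in $D_t+C$ occurs in $S_t$. Otherwise, after a reflection and a translation, $U=\{0,1\}$ or $U=\{0,3\}$. In the first case $V\subseteq\{D_t,D_t+3\}$, and the clique lies in $S_t$. In the second case $V\subseteq\{D_t+2,D_t+3\}$, and the clique lies in $D_t+3-S_t$. This proves the claim.

*Equations.* Let $x$ be supported on $S_t$, with values $\alpha,\beta,\alpha',\beta'$ at $0,1,D_t,D_t+3$. Then
$$
\Big(\rho_0-2\sum_s(\rho_{D_s}+\rho_{D_s+2})\Big)(x)=(\alpha-\alpha')^2+(\beta-\beta')^2 .
$$
Impose that this form vanishes at $X$. The equations so far define a face $G$ of $\mathrm{CP}^n$. It is generated by translates and reflections of the vectors $z_t(\alpha,\beta)$ with values $\alpha,\beta,\alpha,\beta$ on $S_t$.

Define
$$
P_t=\rho_{D_t}+\rho_{D_t+2}-\rho_{D_t-1}-\rho_{D_t+3},\qquad R_t=\rho_{D_t}-\rho_{D_t+2},\qquad R_0=0 .
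$$
At $z_t(\alpha,\beta)$ we have $P_t=(\alpha-\beta)^2$ and $R_t=\alpha^2-\beta^2$. Both forms vanish at $z_s(\alpha,\beta)$ for $s\ne t$. Complete the system with
$$
\operatorname{trace}X=1,\qquad f_t(X):=\langle P_t+R_{t-1},X\rangle=0\quad(t\in[T]).
$$
A positive multiple of $z_1(1,1)z_1(1,1)^T$ is feasible.

In a feasible $X$, every generator has $\alpha=\beta$. Otherwise, the smallest index $t$ of a generator with $\alpha\neq\beta$ would give $f_t(X)>0$. Thus $P_T$, which is nonnegative on $G$, vanishes on $\mathcal F$ and hence on $F_{\min}$.

At $z_t(1-\epsilon,1)$ the earlier $f_s$ vanish, $f_t=\epsilon^2$, and $f_{t+1}=-2\epsilon+\epsilon^2$. After scaling to trace one, Lemma 2.1 gives singularity degree at least $T$. ∎

## 7 Conclusion

Nonnegativity constraints can raise the singularity degree of a strictly feasible **SDP** to $n-1$. Passing to the completely positive cone can raise that of a strictly feasible **DNN** program to $(\frac12-o(1))n^2$, with a correspondingly small Hölder exponent. For the copositive cone the sharp leading constant is $\frac14$. Cyclic symmetry makes both relaxations polyhedral, but the **CP** degree can remain linear in the reduced dimension.

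We have not determined the second-order terms in Theorems 4.3 and 5.4, or the best constant in Theorem 6.2. We also leave open the sharp error bound exponent for copositive programs.
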